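\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{Computable Online Learning and\\ Finite Hierarchies of Partial Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Littlestone dimension determines which concept classes can be learned
online with a bounded number of mistakes. It no longer does so when the learner
must be a program, and neither does its effective version. Kaloci\'nski and
Steifer ask for a characterization in this setting. We give one: a class has a
computable learner with a mistake bound exactly when it lies in an enumerable
list of partial programs, ranked on finitely many levels, in which the lowest
program fitting a sample is always unique. Learners that must halt on
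realizable data, and learners that must halt everywhere, correspond to halting
conditions on the list. We then show that the programs have to be partial. There
is a class that an everywhere halting learner learns with three mistakes,
although every enumerable class of total programs containing it has infinite
Littlestone dimension.
\end{abstract}

\section{Introduction}

Imagine a program that sorts incoming messages into wanted and unwanted, and is
corrected whenever it errs. We know that the right rule belongs to a class $C$,
but we know nothing about the order of the messages. Can we promise that the
program will need only a fixed number of corrections? If the sorter could be an
arbitrary mathematical function, the answer would be yes exactly when $C$ has
finite Littlestone dimension~\cite{littlestone}. For programs this criterion
fails~\cite{hb}, and so does its natural effective version~\cite{dks}. Finding
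the right one is posed as an open problem by Kaloci\'nski and
Steifer~\cite[Section~3]{ks}.

The most basic way to learn is Occam's razor: list the candidate classifiers
from simple to complex, and use the first that fits the data. The number of
mistakes is then finite, but it depends on the position of the target in the
list. For a uniform bound we would like only finitely many degrees of
simplicity. Infinitely many classifiers will then be equally simple, and we must
worry about ties. Sometimes ties do no harm. Put the zero function on the first
level and the indicators of single points on the second. Two indicators fit the
same data only if the zero function fits it too, so the razor never has to
choose between them.

We first show that all of computable mistake-bounded learning looks like this
example. A class is learnable if and only if it is contained in an enumerable
list with finitely many levels in which every tie is resolved on a lower level.

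The theorem depends on an idea from Soloveichik's study of statistical
learning~\cite{soloveichik}. He admits partial programs as hypotheses, counts an
undefined value as a wrong one, and tests all hypotheses in parallel. Our lists
consist of such programs. Each one simulates the given learner, and gives an
answer only when the simulation confirms it. A parallel search has the weakness
that it cannot wait for a slow, simple hypothesis, which may never halt. In our
lists a tie proves that a simpler hypothesis fits, and so tells the learner when
waiting is safe.

We then ask whether total programs would have been enough. Earlier theorems
suggest that they should be, at least for learners that always halt. We prove
that they are not. Here we use the other half of Soloveichik's argument, in
which concepts simulate the algorithm they are meant to defeat and present it
with finite hard instances of every size.

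\section{Relation to Previous Work}

Hasrati and Ben-David~\cite{hb} introduced computable online learning for
learners that halt on realizable data. Delle Rose, Kozachinskiy and
Steifer~\cite{dks} defined an effective Littlestone dimension. They showed that
its finiteness is necessary for an everywhere halting learner to exist, but that
a class of effective dimension $2$ need not have a learner of either kind. In
the other direction, an enumerable class of total programs with finite
Littlestone dimension has a learner that halts on realizable
data~\cite{assos,kozs}. We know of no earlier condition that is both necessary
and sufficient.

Neighboring models have been characterized by enumerable classes of total
programs. A class has an everywhere halting PAC learner exactly when its samples
are realized by such a class of finite effective VC-dimension~\cite{dkrs,kk}. It
has an everywhere halting online learner with finitely many mistakes, not
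uniformly bounded, exactly when its closure is contained in such a
class~\cite{ks}. Theorem~\ref{thm:partial} shows that mistake-bounded learning
has no description of this form. Characterizing learnability by special
enumerations of partial functions is a tradition in inductive
inference~\cite{wiehagen}.

Several of our tools are borrowed. Parallel search goes back to
Levin~\cite{levin}. The recursion in Lemma~\ref{lem:learner} resembles that
of~\cite{kozs}. Lemma~\ref{lem:core} adapts the extraction of good sets by
Malliaris and Shelah~\cite{ms}, and is related to the irreducible classes
of~\cite{ggkm}. Classes of partial concepts that have finite Littlestone
dimension, while all their completions have infinite dimension, were found by
Cheung et al.~\cite{chhh}, following~\cite{ahhm}. Our negative result needs an
example whose domains are nested, and Lemma~\ref{lem:arrays} supplies one.

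\section{Definitions}

The sample space is $X=\N$; finite tuples are coded as numbers when convenient.
A \emph{classifier} is a partial function from $X$ to $\{0,1\}$, identified with
its graph. A \emph{sample} is a classifier with finite domain. A classifier $g$
\emph{fits} a sample $S$ if $S\subseteq g$, so an undefined value never fits. A
\emph{concept class} $C$ is any nonempty set of total classifiers. A sample, or
a sequence of labeled points, is \emph{realizable} if some $c\in C$ fits it. An
\emph{RER class} is a class of total classifiers computed by a recursively
enumerable (r.e.) set of programs.

Consider complete binary trees whose inner nodes are points and whose two edges
out of each node are labeled $0$ and $1$. The \emph{Littlestone dimension} of a
set of classifiers is the supremum of the depths of such trees in which every
branch is fitted by a member of the set. The empty set has dimension $-1$. For
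total classifiers, the dimension equals the best mistake bound of a possibly
uncomputable predictor~\cite{littlestone}.

\begin{definition}
A \emph{learner} is a partial recursive function $L(\sigma,x)$ with values in
$\{0,1\}$, where $\sigma$ is a finite sequence of labeled points. A
\emph{mistake sequence} is a sequence $\sigma=((x_1,y_1),\dots,(x_t,y_t))$ such
that each $L(\sigma_{<i},x_i)$ is undefined or different from $y_i$.
\begin{itemize}
\item $L$ has \emph{mistake bound} $d$ on $C$ if no realizable mistake sequence
is longer than $d$.
\item $L$ \emph{halts on $C$} if $L(\sigma,x)$ is defined for all realizable
$\sigma$ and all $x$.
\item $L$ is \emph{total} if it is defined everywhere.
\end{itemize}
\end{definition}

For learners that halt on $C$, and for total learners, this gives the notions of
learnability in~\cite{hb,dks}. Indeed, running $L$ on the subsequence of its
past mistakes yields at most $d$ mistakes on any realizable sequence. With no
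halting requirement it is Angluin's model of equivalence
queries~\cite{angluin}, with arbitrary programs as hypotheses.

\begin{definition}
A \emph{hierarchy} of height $\ell\in\N$ is a recursively enumerated list of
programs for classifiers, called \emph{entries}, each listed with a \emph{level}
in $\{1,\dots,\ell\}$, such that:
\begin{quote}
whenever two entries of the same level fit a sample, so does an entry of lower
level.
\end{quote}
\end{definition}

A sample is \emph{covered} if some entry fits it. Among the entries fitting a
covered sample exactly one has the lowest level, and we say the sample
\emph{selects} it. The hierarchy \emph{covers $C$} if every realizable sample is
covered. This is the same as saying that every $c\in C$ is an entry. Indeed, the
levels selected by longer and longer initial segments of $c$ never decrease, so
the selected entry is eventually constant, and it equals $c$.

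A hierarchy is \emph{completable for $C$} if from each entry $g$ we can compute
a program $\bar g\supseteq g$, such that $\bar g$ is total whenever $g$ is
selected by a realizable sample. It is \emph{decidable} if we can decide whether
a given entry is defined at a given point, and whether a given sample is
covered.

\section{Results}

We begin with the characterization.

\begin{theorem}\label{thm:main}
Let $C$ be any concept class.
\begin{enumerate}
\item $C$ has a learner with a finite mistake bound if and only if some
hierarchy covers $C$.
\item $C$ has such a learner that halts on $C$ if and only if some hierarchy
that is completable for $C$ covers $C$.
\item $C$ has such a learner that is total if and only if some decidable
hierarchy covers $C$.
\end{enumerate}
\end{theorem}

A predictor that always used the selected entry would climb at least one level
with each mistake, and so would err fewer than $\ell$ times. A program may be
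unable to tell which entry is selected. The first lemma gets around this.

\begin{lemma}\label{lem:learner}
If a hierarchy of height $\ell$ covers $C$, then $C$ has a learner with mistake
bound $2^{\ell+1}$. The learner can be made to halt on $C$ if the hierarchy is
completable for $C$, and can be made total if the hierarchy is decidable.
\end{lemma}

\begin{proof}
We define procedures $P_\ell,\dots,P_1$. Let $S$ be the sample of mistakes made
before $P_j$ is called. The procedure does the following.
\begin{enumerate}
\item If $j<\ell$, it calls $P_{j+1}$ twice.
\item It runs all entries in parallel until it finds an entry $g$ of level at
most $j$ that fits $S$.
\item It predicts with $g$ until the next mistake, and then returns $g$.
\end{enumerate}
The returned entry fits $S$, but does not fit the sample of mistakes at the time
of return.

On realizable data the search in step 2 succeeds. For $j=\ell$ this holds
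because $S$ is covered. For $j<\ell$, the two calls return entries of level at
most $j+1$ that fit $S$. They are different, since the second fits the mistake
that ended the first call. Either one of them has level at most $j$, or they are
tied and an entry of lower level fits $S$.

A completed call of $P_j$ makes $2^{\ell-j+1}-1$ mistakes. The learner calls
$P_1$ twice. These calls cannot both return, since two entries of level $1$
would then fit the empty sample. Thus there are fewer than $2^{\ell+1}$
mistakes. To compute $L(\sigma,x)$, feed the terms of $\sigma$ to this process
as its successive mistakes, and evaluate the current entry at $x$.

If the hierarchy is completable, change step 3 as follows. To predict at $x$,
run $\bar g(x)$ in parallel with a search for an entry of lower level than $g$
that fits $S$. If the search finishes first, replace $g$ by the entry found and
start again. There can be only finitely many replacements. If the search never
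finishes, then the realizable sample $S$ selects $g$, so $\bar g(x)$ halts. A
prediction is therefore always made. An example on which $\bar g$ errs is not
fitted by $g$, so the analysis is unchanged. Now $L(\sigma,x)$ runs the process
along $\sigma$ and sees for itself which terms are mistakes. It halts for every
realizable $\sigma$.

If the hierarchy is decidable, use the same learner with $\bar g$ equal to $0$
wherever $g$ is undefined. All searches in step 2 succeed as long as the terms
of $\sigma$ form a covered sample. When they do not, output $0$.
\end{proof}

For the converse, fix a learner $L$ with mistake bound $d$ on $C$. For a
classifier $f$, let $\mu(f)$ be the supremum of the lengths of mistake sequences
whose terms belong to $f$. Then $\mu$ is monotone, and $\mu(c)\le d$ for
$c\in C$. We use three more properties.
\begin{itemize}
\item[(M1)] $\mu(f)\le t$ if and only if this holds for every restriction of $f$
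to at most $t+1$ points.
\item[(M2)] For finite $f$ the relation $\mu(f)\le t$ is r.e., and it is
decidable if $L$ is total. Indeed, it says that each of the finitely many
sequences of length $t+1$ from $f$ contains a correct prediction.
\item[(M3)] If $\mu(f)$ is finite and $f(x)$ is undefined, then
$\mu(f\cup\{(x,y)\})>\mu(f)$ for at least one $y$. Indeed, a longest mistake
sequence can be extended at $x$.
\end{itemize}

A \emph{$k$-table} is a $k$-tuple of samples with a common domain, called its
\emph{rows}. At each point of the domain it has a \emph{column} in $\{0,1\}^k$.
Its \emph{meet} is the intersection of its rows, and its \emph{weight} $w$ is
the sum of $\mu$ over its rows. By (M3), at most one way of adding a column at a
new point leaves a finite weight unchanged. A table has \emph{length} $s$ if its
domain is $\{0,\dots,s-1\}$.

For $0\le t\le d$ and $v\le kd$, let $\T(k,t,v)$ consist of the $k$-tables of
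all lengths $s\ge0$ such that
\[
\mu(\text{each row})\le d,\qquad \mu(\text{meet})\le t,\qquad w\le v.
\]
This set is empty for $v<0$. Otherwise it is a tree under extension, and it is
r.e.\ by (M2). The next lemma says that many tables in one of these trees have a
common core of smaller weight.

\begin{lemma}\label{lem:core}
Put $r=k(d+1)$, $b=2^{k+1}r$ and $K(k)=4b^{kd}$. Suppose
$F\subseteq\T(k,t,v)$ consists of at least $K(k)$ tables of length $s$ whose
meets all fit a sample $S$. Then $\T(k,t,v-1)$ contains a table of length $s$
whose meet fits $S$.
\end{lemma}

\begin{proof}
For a $k$-table $T$, let $F_T$ be the set of members of $F$ that extend $T$.
Choose $T$ of largest weight subject to $F_T\ne\emptyset$ and
$|F_T|\ge|F|\,b^{-w(T)}$. The empty table qualifies, and any qualifying table
has weight at most $kd$. So $T$ exists and $|F_T|\ge4$.

Let $x<s$ lie outside the domain of $T$. By the choice of $T$, a column at $x$
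that raises the weight occurs in fewer than
$|F|\,b^{-w(T)-1}\le|F_T|/b$ members of $F_T$. At most one column does not raise
the weight. Hence all but at most a fraction $2^k/b=1/(2r)$ of $F_T$ have the
same column at $x$. The same is trivially true on the domain of $T$.

Let $T^*$ be the table of length $s$ formed by these majority columns. Its meet
fits $S$. Any restriction of $T^*$ to at most $r$ points is extended by at least
half of $F_T$, and so by two different members of $F$. By (M1), the rows of
$T^*$ have $\mu\le d$ and its meet has $\mu\le t$.

Finally, choose a longest mistake sequence in each row of $T^*$, and let $U$ be
the restriction of $T^*$ to the at most $kd$ points involved. Then
$w(U)=w(T^*)$. Two members of $F$ extend $U$ and have different columns at some
further point, so one of them has weight greater than $w(U)$. Thus
$w(T^*)\le v-1$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
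Lemma~\ref{lem:learner} proves the three ``if'' statements. We construct one
hierarchy from $L$ that proves all three converses.

\emph{The entries.}
Enumerate each nonempty tree $\T(k,t,v)$ with parents before children, and
divide it into paths as it appears. The root starts a path. Any other node joins
the path of its parent if it is the first child to appear, and otherwise starts
a new path. Call the union of the nodes of a path a \emph{branch}. A branch is
infinite or ends in a leaf, and it determines its path. So two different
branches have different columns at some point where both are defined. Every node
is an initial segment of a branch. Once a path has started we have a program for
its branch: on input $x$, wait for a node of the path that is longer than $x$.

Set $k_d=1$ and $k_{t-1}=k_tK(k_t)$ for $1\le t\le d$. The levels are the
triples
\[
(t,v,q),\qquad 0\le t\le d,\quad 0\le v\le k_td,\quad 1\le q<K(k_t).
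\]
They are ordered by $t$, then by $v$, then by $-q$, so that a larger $q$ is
lower. For each set of $q$ different branches of $\T(k_t,t,v)$, list one entry
on level $(t,v,q)$, namely the intersection of all rows of these branches. It
fits a sample exactly when the meet of each of the $q$ branches does. Initial
segments of concepts belong to $\T(1,d,d)$, so every realizable sample is
covered.

\emph{Ties.}
Suppose two entries of level $(t,v,q)$ fit $S$. Then at least $q+1$ branches of
$\T(k_t,t,v)$ have meets that fit $S$. If $q+1<K(k_t)$, an entry of level
$(t,v,q+1)$ fits $S$ and we are done.

Otherwise there are $K(k_t)$ such branches. Let $s$ be least such that the
domain of $S$ lies in $\{0,\dots,s-1\}$. All these branches have length at least
$s$. If their initial segments of length $s$ are all different,
Lemma~\ref{lem:core} gives a node of $\T(k_t,t,v-1)$ whose meet fits $S$. If two
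of the segments coincide, take the longest common initial segment of those two
branches. Its meet fits $S$, and it has two children in $\T(k_t,t,v)$, so its
weight is at most $v-1$. In both cases $v\ge1$ and an entry of level
$(t,v-1,1)$ fits $S$. The list is therefore a hierarchy, which proves part~1.

\emph{Completions.}
Suppose $L$ halts on $C$. Let $g$ be an entry of level $(t,v,q)$, so that
$\mu(g)\le t$. We can enumerate the sequences $\sigma$ of length $t$ from $g$
along which every prediction of $L$ halts and is wrong. To compute $\bar g(x)$,
run $g(x)$ and all the computations $L(\sigma,x)$ in parallel, and output the
first value obtained. If $g(x)=y$, then each of these $L(\sigma,x)$ equals $y$,
or else $g$ would contain a mistake sequence of length $t+1$. Hence
$\bar g\supseteq g$.

Now let $g$ be selected by a sample $S\subseteq c$ with $c\in C$. We claim that
$\mu(g\cap c)\ge t$. Otherwise $t\ge1$ and $\mu(g\cap c)\le t-1$. Take the
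$qk_t<k_{t-1}$ rows that define $g$, add copies of $c$ until there are $k_{t-1}$
rows, and cut all rows to length $s$, with $s$ as above. The result is a node of
$\T(k_{t-1},t-1,k_{t-1}d)$ whose meet fits $S$. Then an entry lower than $g$
fits $S$, a contradiction.

So $g\cap c$ contains a mistake sequence $\sigma$ of length $t$. It is
realizable, so all predictions along it halt and $L(\sigma,\cdot)$ is total.
Therefore $\bar g$ is total, which proves part~2.

\emph{Decidability.}
If $L$ is total, the trees are decidable and we enumerate them in order of
length. We can then decide whether a path reaches a given length, and hence
whether an entry is defined at a given point. A sample $S$ is covered exactly
when it is contained in a node of $\T(1,d,d)$ of length $s$, which is also
decidable. This proves part~3.
\qed

\vspace{0.1in}
The three parts describe three different notions. Take $X=\N\times\N$ and let
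$X_e=\{e\}\times\N$. First let $C$ contain, for every total program $\varphi_e$,
the concept that equals $\varphi_e$ on $X_e$ and is $0$ elsewhere. One positive
example reveals $e$, so one mistake suffices for a learner that halts on $C$.
Given a total learner, however, the recursion theorem provides a total
$\varphi_e$ that contradicts it all along $X_e$.

To separate parts 1 and 2 we use a variant of the example in~\cite{dks}.
Simulate the $e$th learner, and query it at $(e,0)$. Whenever it answers, say at
step $\tau\ge1$ of the simulation, give the queried point the opposite label and
query $(e,\tau)$ next. Let $c_e$ have these labels and be $0$ elsewhere. The
$e$th learner either fails to halt on realizable data or errs forever. Yet a
program following the simulation computes $c_e$ everywhere except at a query
that is never answered. So $\{c_e:e\in\N\}$ has a learner with mistake bound
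$2$: the first mistake reveals $e$, and the second supplies the missing value.

In the setting of part 1 we can also identify the best mistake bound exactly.
The search used below is the one that Hasrati and Ben-David~\cite{hb} apply to
RER classes.

\begin{theorem}\label{thm:exact}
$C$ has a learner with mistake bound $d$ if and only if its realizable samples
belong to an r.e.\ set of samples of Littlestone dimension at most $d$.
\end{theorem}

\begin{proof}
Given the learner, take $V=\{S:\mu(S)\le d\}$, which is r.e.\ by (M2). Every
tree of depth $d+1$ has a branch that is a mistake sequence, and no member of
$V$ fits that branch.

Given $V$, let $V_\sigma$ be the set of its members that fit $\sigma$. For
$\sigma$ of length $t\le d$, let $L(\sigma,x)$ search for a label $y$ and a tree
showing that $V_{\sigma,(x,y)}$ has dimension at least $d-t$, and output $y$. If
$V_\sigma$ has dimension at most $d-t$, then at most one label qualifies, and a
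label that qualifies is output. By induction, $V_\sigma$ has dimension at most
$d-t$ after any mistake sequence of length $t\le d+1$. For $t=d+1$ it is empty,
so $\sigma$ is not realizable.
\end{proof}

We now turn to the question of whether the entries have to be partial. A
hierarchy of total programs is an RER class, and its Littlestone dimension is
less than its height. The next theorem shows that even a class with a total
learner need not be covered by one.

\begin{theorem}\label{thm:partial}
There is a class $C$ of finitely supported concepts that has a total learner
with mistake bound $3$, and such that every RER class realizing all the
realizable samples of $C$ has infinite Littlestone dimension.
\end{theorem}

The reason is that an enumeration cannot take back what it has listed. We show
it a finite classifier and wait until it lists an extension. Then we withdraw
the classifier and introduce new points. A partial program could stay silent on
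these points, but a total program must label them. The following lemma gives
finite classifiers for which every way of doing so is bad.

Fix $m\ge1$ and $n=2^m$. An \emph{array} $a$ assigns a bit to each cell $(i,j)$
with $1\le i\le j<n$, and $\pi(a)$ is the parity of all its bits. For
$1\le j<n$, a \emph{point of layer $j$} is an array with column $j$ erased,
tagged with $j$. For $1\le i\le n$, let $u$ be an array with row $i$ erased (row
$n$ is empty). The classifier $f_{i,u}$ is defined on exactly the layers $j<i$,
by
\[
f_{i,u}(z)=
\begin{cases}
\pi(u\cup z)&\text{if $u$ and $z$ agree on their common cells,}\\
0&\text{otherwise.}
\end{cases}
\]
For $j<i$, row $i$ and column $j$ are disjoint, so $u\cup z$ is a full array in
the first case.

\begin{lemma}\label{lem:arrays}
(a) There is a total prediction rule, computable uniformly in $m$, that predicts
$0$ until its first mistake and makes at most $3$ mistakes on any sequence
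fitted by some $f_{i,u}$.

(b) If a class $G$ of total classifiers of finite Littlestone dimension $d$
contains an extension of every $f_{i,u}$, then $m\le4d\log_2(m+1)$.
\end{lemma}

\begin{proof}
(a) Call $f_{i,u}$ a \emph{candidate} if it fits the mistakes so far. After the
first mistake, predict $1$ at $z$ exactly when every candidate defined at $z$
labels it $1$. All mistakes are then made on points labeled $1$.

Say that two points \emph{conflict} if they disagree in some cell. Points
labeled $1$ by $f_{i,u}$ agree with $u$, so a conflict between them lies in row
$i$ and reveals $i$. Two points from different layers together specify every
cell, so they reveal $u$ once $i$ is known. Thus no further mistake occurs once
the mistakes include both a conflict and two layers.

The first two mistakes $z,z'$ are different points, so they conflict or lie in
different layers. If both hold we are done. Suppose they conflict and lie in the
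same layer $j$. Then $i$ is known, $u$ is known outside column $j$, and the
parity of $u$ within column $j$ follows from the label of $z$. This determines
every label in layer $j$, so a third mistake lies in another layer.

Suppose instead that they lie in different layers and do not conflict. Then
$a=z\cup z'$ is a full array, and every candidate has $u\subseteq a$ and
$\pi(a)=\pi(u\cup z)=1$. So the rule predicts $1$ at all points contained in
$a$, and a third mistake conflicts with $z$ or $z'$. In either case the third
mistake is the last.

(b) Fix an extension in $G$ of each $f_{i,u}$. For an array $a$, let $g_i^a$ be
the extension obtained by erasing row $i$ of $a$, and let $z_j^a$ be the point
obtained by erasing column $j$. If $j<i$, then $g_i^a(z_j^a)=\pi(a)$. If
$j\ge i$, then flipping cell $(i,j)$ changes $\pi(a)$ but changes neither
$g_i^a$ nor $z_j^a$. In that case $g_i^a(z_j^a)\ne\pi(a)$ for exactly half of
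all arrays.

Draw $a$ and $i\in\{1,\dots,n\}$ uniformly and independently. Locate $i$ by
binary search, asking ``is $i\le j_t$?'' for $t=1,\dots,m$. The answers are
independent fair bits, and $j_t$ is determined by the earlier answers. Let $N$
be the number of $t$ with $g_i^a(z_{j_t}^a)\ne\pi(a)$. By the previous paragraph
$\mathbb{E}N=m/4$, and every such $t$ has the answer ``yes''.

Now fix $a$ and a predictor with at most $d$ mistakes on $G$. As in~\cite{bps},
define an expert for each $J\subseteq\{1,\dots,m\}$ with $|J|\le d$. It runs the
predictor on $z_{j_1}^a,z_{j_2}^a,\dots$, flips the predictions in the rounds of
$J$, and feeds its own outputs back as labels. There are at most $(m+1)^d$
experts, and for every $i$ one of them reproduces the labels of $g_i^a$.

Give each expert one coin. Whenever its label in round $t$ differs from
$\pi(a)$, let it stake everything at even odds on the answer ``yes''. Its label
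depends only on the earlier answers, so its expected final capital is $1$. An
expert that reproduces $g_i^a$ finishes with $2^N$ coins. Hence
$\mathbb{E}\,2^N\le(m+1)^d$, and Jensen's inequality gives
$m/4\le d\log_2(m+1)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:partial}:}
For each $e$ and $m\ge1$ we run a process with phases $i=1,\dots,n$, where
$n=2^m$. At the start of phase $i$, copies of the layers $j<i$ have been placed
in $X$, so each $f_{i,u}$ is a sample. The phase runs the programs of the $e$th
r.e.\ set in parallel until it has found, for every $u$, a program that fits
$f_{i,u}$. If this happens at step $\tau$ and $i<n$, we place layer $i$ by
copying each of its points $z$ to $(e,m,z,\tau)\in X$. Whether an element of $X$
is a placed copy can be decided by running the process for $\tau$ steps.

If the process for $(e,m)$ stays in phase $i$ forever, put all the $f_{i,u}$ of
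that phase into $C$, extended by $0$ to the rest of $X$. A process that finishes
contributes nothing. The class is nonempty, since an empty set of programs never
finishes phase $1$.

The learner predicts $0$ until it sees a positive example, which reveals
$(e,m)$. From then on it follows the rule of Lemma~\ref{lem:arrays}(a) on the
copies placed by that process, and predicts $0$ elsewhere. On histories not of
this form it outputs $0$. This learner is total. If the target comes from phase
$i$, then all copies placed by its process lie in layers $j<i$, where the target
equals $f_{i,u}$. So the learner makes at most $3$ mistakes.

Let $G$ be an RER class, given by the $e$th r.e.\ set of programs, that realizes
every realizable sample of $C$. No process $(e,m)$ can stay in a phase $i$
forever, since the samples $f_{i,u}$ would then be realizable and the search
would succeed. Hence for every $m$ all layers are placed, and $G$ contains an
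extension of every $f_{i,u}$. By Lemma~\ref{lem:arrays}(b), the Littlestone
dimension of $G$ is at least $m/(4\log_2(m+1))$ for every $m$.
\qed

\section{Conclusion}

A program can learn a class with a bounded number of mistakes exactly when the
class is covered by an effective Occam's razor with finitely many degrees of
simplicity and no unresolved ties. The halting requirements placed on the
learner reappear as halting requirements on the hypotheses. Unlike in PAC
learning, partial hypotheses cannot be eliminated even when the learner always
halts.

Theorem~\ref{thm:main} is qualitative. A hierarchy of height $\ell$ gives a
mistake bound exponential in $\ell$. In the other direction, parts 1 and 3 use
only the levels with $t=d$, and so give height $2^{O(d\log(d+2))}$, while part~2
gives a tower of exponentials. How much of this loss is necessary?

Kaloci\'nski and Steifer also ask about learners that halt on realizable data
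and make finitely many mistakes with no uniform bound. Our construction uses the
bound $d$ throughout, and it does not answer that question.

\begin{thebibliography}{99}

\bibitem{ahhm} N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran. A theory of PAC
learnability of partial concept classes. \emph{FOCS}, 2021.

\bibitem{angluin} D.~Angluin. Queries and concept learning. \emph{Machine
Learning} 2:319--342, 1988.

\bibitem{assos} A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis and M.~Fishelson.
Online learning and solving infinite games with an ERM oracle. \emph{COLT},
2023.

\bibitem{bps} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online
learning. \emph{COLT}, 2009.

\bibitem{chhh} T.-M.~Cheung, H.~Hatami, P.~Hatami and K.~Hosseini. Online
learning and disambiguations of partial concept classes. \emph{ICALP}, 2023.

\bibitem{dkrs} V.~Delle Rose, A.~Kozachinskiy, C.~Rojas and T.~Steifer. Find a
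witness or shatter: the landscape of computable PAC learning. \emph{COLT}, 2023.

\bibitem{dks} V.~Delle Rose, A.~Kozachinskiy and T.~Steifer. Effective
Littlestone dimension. arXiv:2411.15109, 2024.

\bibitem{ggkm} B.~Ghazi, N.~Golowich, R.~Kumar and P.~Manurangsi.
Sample-efficient proper PAC learning with approximate differential privacy.
\emph{STOC}, 2021.

\bibitem{hb} N.~Hasrati and S.~Ben-David. On computable online learning.
\emph{ALT}, 2023.

\bibitem{ks} D.~Kaloci\'nski and T.~Steifer. Computable universal online
learning. arXiv:2510.18352, 2025.

\bibitem{kk} D.~Kattermann and L.~S.~Krapp. Recursively enumerably representable
classes and computable versions of the fundamental theorem of statistical
learning. arXiv:2511.02644, 2025.

\bibitem{kozs} A.~Kozachinskiy and T.~Steifer. Simple online learning with
consistent oracle. \emph{COLT}, 2024.

\bibitem{levin} L.~A.~Levin. Universal sequential search problems.
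\emph{Problems of Information Transmission} 9:265--266, 1973.

\bibitem{littlestone} N.~Littlestone. Learning quickly when irrelevant
attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}
2:285--318, 1988.

\bibitem{ms} M.~Malliaris and S.~Shelah. Regularity lemmas for stable graphs.
\emph{Transactions of the AMS} 366:1551--1585, 2014.

\bibitem{soloveichik} D.~Soloveichik. Statistical learning of arbitrary
computable classifiers. arXiv:0806.3537, 2008.

\bibitem{wiehagen} R.~Wiehagen. A thesis in inductive inference.
\emph{Nonmonotonic and Inductive Logic}, LNCS 543, 1991.

\end{thebibliography}
\end{document}
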